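# Optimal Prediction of Multivalued Functions under Nonnegativity and Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function outputs likelihoods or concentrations, a prediction of its value should again be a vector of likelihoods or concentrations. This article studies such admissible predictions in the worst-case setting of Optimal Recovery, the error being the largest log-ratio between true and predicted components. If the components are nonnegative and obey $L$ linear relations, then, for every convex model set, an admissible affine map is optimal up to the factor $(L+1)/2$. This factor does not depend on the numbers of components and samples, and it is sharp for every $L$. The map is obtained from one convex program. Two classifications then describe when nothing is lost. Among gauges of convex bodies, affine maps are always optimal exactly for products of simplices. Among divergences between probability vectors, admissible affine maps are always optimal exactly for nondecreasing functions of the largest log-ratio.

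## 1 Introduction

An unknown function $\mathbf f=[f_1;\ldots;f_N]$ is to be predicted at a point $x^{(0)}$ from the samples
$$
y_m=\mathbf f(x^{(m)}),\qquad m\in[1:M],
$$
and from the knowledge that it belongs to a convex model set $\mathcal K$. Its values are assumed to lie in a bounded set
$$
\mathcal P=\{z\in\mathbb R^N:\ z\ge0,\ Az=b\},\qquad A\in\mathbb R^{L\times N},\quad b\neq0. \tag{1}
$$
For class likelihoods, $L=1$ and $\mathcal P$ is the probability simplex. For a chemical mixture, $N$ counts the species and $L$, usually much smaller, counts the conserved elements.

Foucart [8] showed that an affine function of the data is a worst-case optimal predictor when the error is measured in $\ell_\infty^N$, and asked about other measures of performance. Nothing forces that predictor to take values in $\mathcal P$, so its output need not be usable as a vector of likelihoods. This leads to the question treated here: can a predictor be affine, respect the constraints (1), and still compete with all nonlinear predictors?

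A recovery map $\Delta$ is called *admissible* if it sends the data of every $\mathbf f\in\mathcal K$ into $\mathcal P$. A true value $p\in\mathcal P$ and a prediction $q\in\mathcal P$ are compared through
$$
D_\infty(p\|q):=\max_{n:\,p_n>0}\ \ln\frac{p_n}{q_n}.
$$
Since $\mathcal P$ is bounded, $\ker(A)$ contains no nonzero nonnegative vector. Hence $D_\infty(p\|q)\ge0$, with equality only for $p=q$. For probability vectors, $D_\infty$ is the excess logarithmic loss on the least favorable class, and it dominates the Kullback–Leibler divergence and the total variation distance. The global worst-case error of an admissible map is
$$
{\rm gwce}(\Delta):=\sup_{\mathbf f\in\mathcal K}D_\infty\big(\mathbf f(x^{(0)})\,\big\|\,\Delta(\mathbf f(x^{(1)}),\ldots,\mathbf f(x^{(M)}))\big).
$$
The main result determines exactly how much can be lost by using affine maps.

**Theorem 1.** *For every convex set $\mathcal K$ of functions with values in (1) and all points $x^{(0)},\ldots,x^{(M)}$, there is an admissible affine map $\Delta^{\rm aff}$ such that*
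$$
{\rm gwce}(\Delta^{\rm aff})\le\frac{L+1}{2}\,{\rm gwce}(\Delta)\qquad\text{for every admissible map }\Delta .
$$
*For no $L\ge1$ can the factor $(L+1)/2$ be decreased.*

In particular, likelihoods are predicted optimally by an affine map that returns likelihoods. The construction of $\Delta^{\rm aff}$ uses only the support function of $\mathcal K$, see Section 5.

The second theorem settles which convex, positively homogeneous measures of error share the property of $\ell_\infty^N$ found in [8]. A convex body $\mathcal C$ with the origin in its interior defines the gauge $\rho_{\mathcal C}(z)=\inf\{t>0:z\in t\mathcal C\}$, which need not be symmetric.

**Theorem 2.** *With errors measured by $\rho_{\mathcal C}$, every recovery problem with a convex model set has an optimal affine map if and only if $\mathcal C$ is affinely equivalent to a product of simplices. With errors measured by $D_\infty$, every such problem with values in $\mathcal P$ has an optimal admissible affine map if and only if $\mathcal P$ is affinely equivalent to a product of simplices.*

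The third theorem shows that the choice of $D_\infty$ is forced. By a *divergence* one means a function $D(p\|q)\in[0,\infty]$ of two probability vectors of any common length, with three properties: it vanishes when $p=q$, it is lower semicontinuous, and it satisfies $D(Wp\|Wq)\le D(p\|q)$ for all column-stochastic matrices $W$.

**Theorem 3.** *With errors measured by a divergence $D$, admissible affine maps achieve the minimal worst-case error for all $N$ and all convex model sets if and only if $D$ is a nondecreasing function of $D_\infty$.*

The failure for other divergences can be complete. For the Kullback–Leibler divergence, the minimal error can be arbitrarily small while all admissible affine maps have an arbitrarily large error.

The article is organized as follows. Section 2 reviews earlier work and makes two reductions. Section 3 proves Theorem 1 in a more abstract form. Its main step turns a dual certificate for the affine problem into a vector field, whose divergence is then averaged over an order interval. Section 4 proves Theorems 2 and 3. Section 5 deals with constructions, and Section 6 collects consequences and open questions.

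**Notation.** Inequalities between vectors are entrywise. The probability simplex of $\mathbb R^N$ is $\Sigma_N$, the standard basis vectors are $e_n$, and the all-ones vector is $\mathbf 1$. The support function of a set $\mathcal S$ is $h_{\mathcal S}$. The Minkowski difference of two sets is $\mathcal T\ominus\mathcal S=\{v:\mathcal S+v\subseteq\mathcal T\}$. The number of scalar observations is $J$, so that $J=MN$ for point samples.

## 2 Preliminary Considerations

### 2.1 Earlier results on affine recovery

In the abstract setting, an object $f$ from a convex set $\mathcal K$ is observed through a linear map $\Lambda$ with values in $\mathbb R^J$, and a linear quantity $\Gamma f$ is to be estimated. The following facts are the closest to the present work.

(i) Affine maps are optimal when $\Gamma$ is a linear functional [14], and hence when it takes values in $\ell_\infty^N$ [8]. Extensions to some nonlinear scalar quantities appear in [9].

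(ii) For an arbitrary norm on $\mathbb R^N$, linear maps lose at most a factor $1+\sqrt J$ on symmetric model sets [6]. Affine maps lose at most a factor $2\min\{\sqrt N,1+\sqrt J\}$ on convex ones [8]. These bounds rest on extensions of operators, for which $\ell_\infty^N$ is singled out by Nachbin's theorem [12]. They grow with the size of the problem and do not address admissibility.

(iii) Simplices are known to be special in related questions. The circumradius with respect to a simplex is Minkowski additive [4]. Products of simplices have lattice counterparts in the injective Banach lattices of [11, 5], and they are characterized through tensor products of cones in [2]. For a fixed family of probability vectors, the best prediction in $D_\infty$ is Shtarkov's normalized upper envelope [15], which is generally nonlinear in the data.

(iv) Robust optimization studies affine decision rules, with guarantees that typically grow with the number of constraints or of uncertain parameters [3]. The recent preprint [1] investigates when such rules are universally exact for linear programs, and simplices play a role there as well.

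In view of (iii) and (iv), no priority is claimed for the mechanism behind exact optimality when $L=1$, and the polytopal case of Theorem 2 may overlap with [1]. The contributions put forward here are the sharp factor for all $L$, the classification among all convex bodies, and the classification of divergences.

### 2.2 From log-ratios to gauges

A recovery problem matters only through the convex set $\{(\Lambda f,\Gamma f):f\in\mathcal K\}$. A *problem* will therefore be a nonempty convex set $\mathcal G\subseteq\mathbb R^J\times Z$, where $Z$ has finite dimension. Its *fibers* are the sets $\mathcal G_y=\{z:(y,z)\in\mathcal G\}$. Given a convex body $\mathcal C\subseteq Z$ with the origin in its interior, one sets
$$
r^{\rm opt}:=\inf_{\Delta}\sup_{(y,z)\in\mathcal G}\rho_{\mathcal C}(z-\Delta(y)),\qquad
r^{\rm aff}:=\inf_{\Delta\ {\rm affine}}\sup_{(y,z)\in\mathcal G}\rho_{\mathcal C}(z-\Delta(y)),
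$$
where the maps $\Delta$ take values in $Z$.

To place $D_\infty$ in this setting, discard the coordinates that vanish on all of $\mathcal P$. There is then a vector $\bar p\in\mathcal P$ with positive entries. Put
$$
Z=\ker(A),\qquad \mathcal C=\bar p-\mathcal P=\{z\in Z:z\le\bar p\}. \tag{2}
$$

**Proposition 4.** *Suppose that $\Gamma(\mathcal K)\subseteq\mathcal P$, and let $\mathcal G=\{(\Lambda f,\Gamma f-\bar p):f\in\mathcal K\}$. With the choice (2), the minimal $D_\infty$-errors of admissible maps and of admissible affine maps are $\ln(1+r^{\rm opt})$ and $\ln(1+r^{\rm aff})$, respectively.*

*Proof.* Fix $r\ge0$. The relation $q=\bar p+w/(1+r)$ is an affine bijection between vectors $w\in Z$ and solutions of $Aq=b$. For $p\in\mathcal P$,
$$
\rho_{\mathcal C}(p-\bar p-w)\le r\iff p-\bar p-w\le r\bar p\iff p\le(1+r)q .
$$
The last inequality forces $q\ge0$. It therefore says exactly that $q\in\mathcal P$ and $D_\infty(p\|q)\le\ln(1+r)$. Applying the bijection to the values of recovery maps proves the claim. ∎

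If $Z\ne\{0\}$, every bounded convex set of pairs $(y,p)\in\mathbb R^J\times\mathcal P$ comes from point samples. Indeed, one takes $\mathbf f(x^{(0)})=p$ and $\mathbf f(x^{(j)})=\bar p+y_jw$ for a fixed small nonzero $w\in Z$. The bounded counterexamples below are thus also prediction problems.

### 2.3 Reduction to finitely generated models

**Proposition 5.** *The infimum defining $r^{\rm aff}$ is attained. Moreover, $r^{\rm aff}(\mathcal G)$ is the supremum of $r^{\rm aff}(\mathcal G')$ over all polytopes $\mathcal G'\subseteq\mathcal G$.*

*Proof.* Let $r$ be this supremum. Clearly $r\le r^{\rm aff}(\mathcal G)$, so one may assume $r<\infty$. Let $Y$ be the affine hull of the data. Choose finitely many points of $\mathcal G$ whose data form an affine basis of $Y$.

For a polytope $\mathcal G'\subseteq\mathcal G$ containing these points and for $r'>r$, consider the affine maps $Y\to Z$ with error at most $r'$ on $\mathcal G'$. They form a nonempty closed set. This set is compact, because the values at the affine basis are bounded. Any finite intersection of such sets contains another one. Hence some affine map belongs to all of them, and its error on $\mathcal G$ is at most $r$. ∎

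## 3 The Sharp Near-Optimality Factor

### 3.1 The key lemma

The constant in Theorem 1 comes from the following inequality.

**Lemma 6.** *Let $\mathcal Q\subseteq\mathbb R^k$ be a pointed polyhedral cone, let $\beta$ be an interior point of $\mathcal Q$, and let $\tau$ be a linear functional with $\tau(\beta)=1$. Suppose that $r\ge0$ and that a Lipschitz map $\Psi:\mathcal Q\to\mathbb R^k$ satisfies*
$$
\Psi(x)\in\mathcal Q\quad\text{and}\quad r\,\tau(x)\beta-\Psi(x)\in\mathcal Q\qquad\text{for all }x\in\mathcal Q. \tag{3}
$$
*Then, with $\Omega=\mathcal Q\cap(\beta-\mathcal Q)$,*
$$
\frac1{{\rm vol}(\Omega)}\int_\Omega{\rm div}\,\Psi\ \le\ \frac{k+1}2\,r .
$$

*Proof.* The set $\Omega$ is a polytope with nonempty interior, symmetric about $\beta/2$. Consider the field $\Phi(x)=\Psi(x)-r\tau(x)x$. Let $x$ lie on a facet of $\Omega$ with outer normal $\nu$. There are two cases.

If the facet lies in a facet of $\mathcal Q$, then $\langle\nu,x\rangle=0$ and $\nu$ is nonpositive on $\mathcal Q$. Hence $\langle\nu,\Phi(x)\rangle=\langle\nu,\Psi(x)\rangle\le0$.

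If the facet lies in a facet of $\beta-\mathcal Q$, then $\langle\nu,x\rangle=\langle\nu,\beta\rangle$ and $\nu$ is nonnegative on $\mathcal Q$. Hence $\langle\nu,\Phi(x)\rangle=-\langle\nu,r\tau(x)\beta-\Psi(x)\rangle\le0$.

The divergence theorem now gives $\int_\Omega{\rm div}\,\Phi\le0$. The divergence of $\tau(x)x$ is $(k+1)\tau(x)$, and by symmetry the mean of $\tau$ over $\Omega$ is $\tau(\beta/2)=1/2$. The result follows. ∎

For linear $\Psi$, the lemma is a trace estimate, akin to the comparison of injective and projective tensor norms used in [10]. The field needed below is nonlinear, because it is built from the upper envelopes of the fibers.

### 3.2 Abstract form of the main result

**Theorem 7.** *For every problem $\mathcal G\subseteq\mathbb R^J\times Z$ and every convex body $\mathcal C\subseteq Z$ with the origin in its interior,*
$$
r^{\rm aff}\le\frac{J+2}{2}\,r^{\rm opt}. \tag{4}
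$$
*If $\mathcal C$ is a polytope with at most $\dim(Z)+L$ facets, then*
$$
r^{\rm aff}\le\frac{\min\{L,J+1\}+1}{2}\,r^{\rm opt}. \tag{5}
$$

*Proof.* Inequality (4) follows from (5) by using polytopes $\mathcal C'$ with $\mathcal C\subseteq\mathcal C'\subseteq(1+\varepsilon)\mathcal C$ and letting $\varepsilon\to0$.

To prove (5), assume that $Z\neq\{0\}$ and $r^{\rm opt}<\infty$, and fix $r>r^{\rm opt}$. Embed $Z$ into $\mathbb R^N$ through the $N$ facet normals of $\mathcal C$. Then $Z$ has codimension at most $L$, and $\mathcal C=\{z\in Z:z\le\bar p\}$ for a vector $\bar p$ with positive entries. Passing to a subset of $\mathcal G$ does not increase $r^{\rm opt}$. By Proposition 5, one may therefore assume that $\mathcal G$ is the convex hull of finitely many points $(y^s,z^s)$. Write $\widehat y=[1;y]\in\mathbb R^{J+1}$, and let $\tau$ be the first coordinate on $\mathbb R^{J+1}$.

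*Step 1: a dual certificate.* The number $r^{\rm aff}$ is the value of the linear program
$$
\underset{t\in\mathbb R,\ B:\mathbb R^{J+1}\to Z\ {\rm linear}}{\rm minimize}\ \ t\qquad\text{s.to}\quad z^s\le B\widehat y^{\,s}+t\bar p\quad\text{for all }s .
$$
This program is feasible and bounded below by zero. Let $w_{n,s}\ge0$ be optimal dual multipliers, and define
$$
v_n:=\sum_s w_{n,s}\,\widehat y^{\,s},\qquad Vz:=\sum_{n=1}^N z_nv_n\quad(z\in\mathbb R^N),\qquad \beta:=V\bar p .
$$
The Lagrangian equals $t(1-\tau(\beta))-{\rm tr}(VB)+\sum_{n,s}w_{n,s}z^s_n$. Linear programming duality thus gives
$$
\tau(\beta)=1,\qquad V(Z)=\{0\},\qquad r^{\rm aff}=\sum_{n,s}w_{n,s}z^s_n. \tag{6}
$$
Let $k$ be the rank of $V$. By (6), $1\le k\le\min\{L,J+1\}$. The cone $\mathcal Q=V(\mathbb R^N_+)$ is polyhedral and spans the range of $V$, which is identified with $\mathbb R^k$. Since $\bar p$ has positive entries, $\beta$ is interior to $\mathcal Q$. Every nonzero $x\in\mathcal Q$ has the form $\tau(x)\widehat y$ with $\tau(x)>0$ and $\mathcal G_y\neq\emptyset$. In particular, $\mathcal Q$ is pointed.

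*Step 2: a vector field.* Let $\widehat{\mathcal G}$ be the cone generated by the points $(\widehat y^{\,s},z^s)$. For $x\in\mathcal Q$, define
$$
U_n(x):=\max\{z_n:(x,z)\in\widehat{\mathcal G}\},\qquad \Psi(x):=VU(x)=\sum_{n=1}^NU_n(x)\,v_n .
$$
Each $U_n$ is finite, concave, positively homogeneous, and polyhedral. Thus $\Psi$ is Lipschitz.

Let $x=\tau(x)\widehat y$ be a nonzero point of $\mathcal Q$. Choose any $z\in\mathcal G_y$. Since $r>r^{\rm opt}$, one can also choose $z'\in Z$ with $\mathcal G_y\subseteq z'+r\mathcal C$. Then
$$
\tau(x)\,z\ \le\ U(x)\ \le\ \tau(x)\,(z'+r\bar p).
$$
The map $V$ sends nonnegative vectors into $\mathcal Q$ and vanishes at $z$ and $z'$. Applying it to these two inequalities yields (3), which is also true at $x=0$.

*Step 3: a lower bound on the divergence.* The point $(v_n,\sum_sw_{n,s}z^s)$ belongs to $\widehat{\mathcal G}$, so $U_n(v_n)\ge\sum_sw_{n,s}z_n^s$. Concavity and homogeneity give
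$$
U_n(x+tv_n)\ge U_n(x)+t\,U_n(v_n),\qquad t>0 .
$$
At every interior point of $\mathcal Q$ where all the $U_n$ are differentiable, hence almost everywhere in $\mathcal Q$, it follows from (6) that
$$
{\rm div}\,\Psi(x)=\sum_{n=1}^N\langle\nabla U_n(x),v_n\rangle\ \ge\ \sum_{n=1}^NU_n(v_n)\ \ge\ r^{\rm aff}.
$$
Lemma 6 gives $r^{\rm aff}\le(k+1)r/2$. Letting $r$ decrease to $r^{\rm opt}$ proves (5). ∎

### 3.3 An extremal model

The example can be read as a mixture formed from $L$ elements. Its species are the single atoms and the pairs of distinct atoms, and each species occurs in two forms.

**Proposition 8.** *For all $L\ge1$ and $J\ge0$, equality holds in (5) for some problem with $0<r^{\rm opt}<\infty$. In particular, (4) is sharp for every $J$.*

*Proof.* Redundant relations and observations can be added, so it suffices to treat $J=L-1$. Let $I$ range over the $L(L+1)/2$ subsets of $[1:L]$ of size one or two. Index the components by $(I,\pm)$, and define $\mathcal P$ by nonnegativity and the relations
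$$
\sum_{I\ni\ell}(p_{I,+}+p_{I,-})=1,\qquad\ell\in[1:L].
$$
Each $\ell$ belongs to $L$ sets $I$, so $\bar p=\mathbf 1/(2L)$ lies in $\mathcal P$. Fix $0<r\le1/L$. For $y\in\Sigma_L$, which is specified by $L-1$ numbers, write $m_I(y)=\min_{\ell\in I}y_\ell$. Consider the convex set of pairs $(y,p)\in\Sigma_L\times\mathcal P$ such that
$$
\Big|p_{I,\pm}-\frac1{2L}\Big|\le\frac r2\,m_I(y)\qquad\text{for all }I. \tag{7}
$$
For given $y$, the largest possible value of $p_{I,\pm}$ is
$$
u_{I,\pm}(y)=\frac1{2L}+\frac r2\,m_I(y).
$$
It is reached by starting from $\bar p$ and moving mass between the two forms of species $I$.

The $\ell$th entry of $Au(y)$ is $1+r\sum_{k=1}^L\min\{y_\ell,y_k\}$, which is at most $1+r$. Increase each entry $(\{\ell\},+)$ of $u(y)$ until equality holds, and divide the resulting vector by $1+r$. This defines an admissible map with error at most $\ln(1+r)$. By Proposition 4, $r^{\rm opt}\le r$.

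Now let $\Delta$ be admissible and affine, with error at most $\ln(1+t)$. The affine functions $g_I=(1+t)(\Delta_{I,+}+\Delta_{I,-})-1/L$ satisfy
$$
g_I\ge r\,m_I\qquad\text{and}\qquad\sum_{I\ni\ell}g_I=t\qquad\text{on }\Sigma_L .
$$
Evaluate the $\ell$th identity at $e_\ell$ and sum over $\ell$. This gives
$$
Lt=\sum_I\sum_{\ell\in I}g_I(e_\ell)=\sum_I|I|\;g_I\Big(\frac1{|I|}\sum_{\ell\in I}e_\ell\Big)\ \ge\ \sum_I r=\frac{L(L+1)}2\,r .
$$
Hence $r^{\rm aff}\ge(L+1)r/2$. Together with (5), this shows that $r^{\rm opt}=r$ and $r^{\rm aff}=(L+1)r/2$. ∎

*Proof of Theorem 1.* Put $\kappa=(L+1)/2$. The polytope (2) has at most $N\le\dim(Z)+L$ facets. Propositions 4 and 5 and Theorem 7 provide an admissible affine map with error
$$
\ln(1+r^{\rm aff})\le\ln(1+\kappa\,r^{\rm opt})\le\kappa\ln(1+r^{\rm opt}).
$$
For the model (7), the ratio of the two minimal errors is $\ln(1+\kappa r)/\ln(1+r)$. It tends to $\kappa$ as $r\to0$. ∎

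**Remark.** The factor remains sharp for the model sets of [8], which have the form $\{\mathbf f: f_n\in\mathcal K_n\text{ for all }n,\ A\mathbf f=b\}$. To see this, let $w$ range over the vectors $e_{I,+}-e_{I,-}$ and $e_{\{k,\ell\},+}-e_{\{k\},+}-e_{\{\ell\},+}$, $k\neq\ell$, and introduce sample points $x^{(w,j)}$, $j\in[1:L]$. Let $\mathcal K_n$ consist of the functions for which there is $y\in\Sigma_L$ such that the value at each $x^{(w,j)}$ is $(1+w_ny_j)/(2L)$ and the value at $x^{(0)}$ obeys the $n$th inequality in (7).

Each $w$ spans the vectors of $\ker(A)$ that vanish outside its support. The relations $A\mathbf f=b$ therefore force all components in that support to use the same $y$. These supports connect all components, so the model (7) is recovered.

## 4 When Affine Maps Lose Nothing

### 4.1 Gauges of convex bodies

The following statement strengthens Theorem 2, since a single scalar observation already detects the obstruction.

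**Theorem 9.** *For a convex body $\mathcal C\subseteq Z$ with the origin in its interior, the following are equivalent:*

*(a) $r^{\rm aff}=r^{\rm opt}$ for every problem;*

*(b) $r^{\rm aff}=r^{\rm opt}$ for every compact problem with $J=1$;*

*(c) $\mathcal C$ is affinely equivalent to a product of simplices.*

*Proof.* Under (c), the gauge is, in suitable linear coordinates, a maximum of simplex gauges acting on separate blocks. Theorem 7 with $L=1$ applies to each block and gives (a). Clearly (a) implies (b). From now on, assume (b) and fix a Euclidean structure on $Z$.

*Step 1: a splitting identity.* Let $\mathcal S,\mathcal T$ be nonempty compact convex sets, and let $s,t>0$ be such that $s\mathcal C\ominus\mathcal S$ and $t\mathcal C\ominus\mathcal T$ are nonempty. The claim is that
$$
(s+t)\mathcal C\ominus(\mathcal S+\mathcal T)=(s\mathcal C\ominus\mathcal S)+(t\mathcal C\ominus\mathcal T). \tag{8}
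$$
The inclusion $\supseteq$ is immediate. For the other one, after translating $\mathcal S$, it suffices to assume $\mathcal S+\mathcal T\subseteq(s+t)\mathcal C$ and to show that the right-hand side contains $0$. Consider
$$
\mathcal G={\rm conv}\Big[(\{-t\}\times\mathcal S/s)\ \cup\ (\{0\}\times\mathcal C)\ \cup\ (\{s\}\times\mathcal T/t)\Big].
$$
In a convex combination with first coordinate $y\ge0$, pair the weight $\alpha$ on the first set with weight $\alpha t/s$ on the third. Together they contribute an element of $(\alpha+\alpha t/s)\mathcal C$. Hence
$$
\mathcal G_y=(1-y/s)\,\mathcal C+(y/s)\,\mathcal T/t,\qquad 0\le y\le s,
$$
and this set lies in a translate of $\mathcal C$. The same argument applies for $y\le0$, so $r^{\rm opt}\le1$.

By (b) and Proposition 5, some affine $\Delta$ satisfies $\mathcal G_y\subseteq\Delta(y)+\mathcal C$ for all $y$. Since $\mathcal G_0=\mathcal C$, one has $\Delta(0)=0$, so $\Delta(y)=yw/(st)$ for some $w$. The inclusions at $y=-t$ and $y=s$ give $\mathcal S+w\subseteq s\mathcal C$ and $\mathcal T-w\subseteq t\mathcal C$. This proves (8).

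*Step 2: $\mathcal C$ is a polytope.* Let $\mathcal U$ be the set of outer unit normals at the boundary points of $\mathcal C$ that have a unique supporting hyperplane. A convex body is the intersection of the corresponding half-spaces [13, Theorem 18.8]. One first shows that, whenever $\mathcal E=s\mathcal C\ominus\mathcal S$ is nonempty,
$$
h_{\mathcal E}(u)=s\,h_{\mathcal C}(u)-h_{\mathcal S}(u)\qquad\text{for all }u\in\mathcal U. \tag{9}
$$
The inequality $\le$ is clear. Let $u$ be the unique unit normal at $z$, and let $v$ satisfy $\langle u,v\rangle<-h_{\mathcal S}(u)$. The open half-space $\{\langle u,\cdot\rangle<0\}$ contains the compact set $\mathcal S+v$. It is also the increasing union of the sets $\lambda({\rm int}\,\mathcal C-z)$, $\lambda>0$. For large $t$, therefore,
$$
v+(s+t)z\in(s+t)\mathcal C\ominus\mathcal S=\mathcal E+t\mathcal C,
$$
where (8) was used with $\mathcal T=\{0\}$. Pairing with $u$ gives $\langle u,v\rangle+sh_{\mathcal C}(u)\le h_{\mathcal E}(u)$. Taking the supremum over $v$ yields (9).

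Since $\mathcal C$ is bounded, every nonzero vector has a positive inner product with some element of $\mathcal U$. By compactness of the sphere, finitely many elements $u_1,\ldots,u_K$ suffice for this. Suppose that $\mathcal U$ contains a further vector $u_0$. Put $v_i=u_0-u_i$, so that $\langle u_0,v_i\rangle>0>\langle u_i,v_i\rangle$.

For large $s$, the sets $s\mathcal C\ominus[0,v_i]$ are nonempty subsets of $s\mathcal C$. Let $\mathcal S$ be the convex hull of their union. Then $\mathcal E=s\mathcal C\ominus\mathcal S$ contains $0$, and applying (9) first to the segments and then to $\mathcal S$ gives
$$
h_{\mathcal E}(u)=\min_{i\in[1:K]}\max\{\langle u,v_i\rangle,0\},\qquad u\in\mathcal U .
$$
This vanishes at $u_1,\ldots,u_K$, so $\mathcal E=\{0\}$. But it is positive at $u_0$, a contradiction. Thus $\mathcal C$ is a polytope with facet normals $u_1,\ldots,u_K$.

*Step 3: identification of the polytope.* Let $Gv=[\langle u_i,v\rangle]_{i\in[1:K]}$, and choose a matrix $H$ whose kernel is the range of $G$. For $c\in\mathbb R_+^K$, set
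$$
\mathcal E(c)=\{v:Gv\le c\},\qquad\mathcal F(c)=c-G\mathcal E(c)=\{a\ge0:Ha=Hc\}.
$$
Write $h=[h_{\mathcal C}(u_i)]_i$. For large $s$, the set $\mathcal S=\{z:Gz\le sh-c\}$ satisfies $h_{\mathcal S}(u_i)=sh_i-c_i$ for all $i$. Indeed, it contains $sz_i-c_iu_i$, where $z_i$ is a fixed relative interior point of the $i$th facet. Hence $s\mathcal C\ominus\mathcal S=\mathcal E(c)$. Applying (8) to two such sets gives $\mathcal E(c+c')=\mathcal E(c)+\mathcal E(c')$, and consequently
$$
\mathcal F(c+c')=\mathcal F(c)+\mathcal F(c')\qquad\text{for all }c,c'\ge0. \tag{10}
$$

The kernel of $H$ contains no nonzero nonnegative vector. In particular, no column of $H$ vanishes. Group the columns that are positive multiples of each other, and pick one from each group.

Suppose that the chosen columns are linearly dependent, and let $w=w^+-w^-$ be a relation among them with minimal support. This support has at least three elements. After a change of sign if necessary, one can write $w^+=c+c'$, where $c,c'\ge0$ are nonzero and have disjoint supports. Since $w^-\in\mathcal F(c+c')$, identity (10) gives $a\in\mathcal F(c)$ with $0\le a\le w^-$. Then $c-a$ is a nonzero relation with smaller support, which is impossible.

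The chosen columns are thus independent. The system $Ha=Hh$ then amounts to one equation with positive coefficients for each group of variables. So $\mathcal F(h)$ is a product of simplices, and it is an injective affine image of $\mathcal E(h)=\mathcal C$. ∎

The first assertion of Theorem 2 is now proved. The second follows by applying Theorem 9 and Proposition 4 to $\mathcal C=\bar p-\mathcal P$. For necessity, one rescales a compact counterexample so that $\bar p+z\in\mathcal P$ for all its points $(y,z)$.

### 4.2 Divergences

In this subsection, a problem is a nonempty convex subset of $\mathbb R^J\times\Sigma_N$, with $J$ and $N$ arbitrary. Given a divergence $D$, let $E^{\rm opt}$ and $E^{\rm aff}$ be the infima of the worst-case $D$-error over admissible maps and over admissible affine maps. For $R\in[1,\infty]$ and $\varepsilon\ge0$, define
$$
\varphi(R):=D\big([1;0]\,\big\|\,[1/R;1-1/R]\big),\qquad R_\varepsilon:=\sup\{e^{D_\infty(p\|q)}:D(p\|q)\le\varepsilon\}.
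$$
These two quantities determine the best possible guarantee for affine maps.

**Theorem 10.** *The supremum of $E^{\rm aff}$ over all problems with $E^{\rm opt}\le\varepsilon$ equals $\varphi(R_\varepsilon)$.*

*Proof.* One starts with the implication
$$
D_\infty(p\|q)\le\ln R\quad\Longrightarrow\quad D(p\|q)\le\varphi(R). \tag{11}
$$
For $1<R<\infty$, it follows by applying the stochastic matrix with columns $p$ and $(Rq-p)/(R-1)$. For $R=\infty$, one uses the columns $p$ and $q$, and the case $R=1$ is trivial. In particular, $\varphi$ is nondecreasing. Being lower semicontinuous, it is also left-continuous.

*Upper bound.* Suppose that $E^{\rm opt}\le\varepsilon$. By compactness and lower semicontinuity, each fiber has a prediction $q$ with $D(p\|q)\le\varepsilon$ for all its points $p$. These predictions have $D_\infty$-error at most $\ln R_\varepsilon$. By Theorem 7 with $L=1$ and Propositions 4 and 5, some admissible affine map does as well. Then (11) gives $E^{\rm aff}\le\varphi(R_\varepsilon)$.

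*Lower bound.* One may assume $R_\varepsilon>1$. Fix $1<R<R_\varepsilon$. Merging all coordinates but one in a suitable pair gives $s,t\in[0,1]$ with $s>Rt$ and $D([s;1-s]\,\|\,[t;1-t])\le\varepsilon$. Put $\delta=(s-t)/2$. For probability vectors of any length,
$$
(1-\delta)q\le p\le Rq\quad\Longrightarrow\quad D(p\|q)\le\varepsilon. \tag{12}
$$
Indeed, the matrix with columns
$$
\frac{(1-t)p-(1-s)q}{s-t}\qquad\text{and}\qquad\frac{sq-tp}{s-t}
$$
is then stochastic, and it sends $[s;1-s]$ to $p$ and $[t;1-t]$ to $q$.

For $N\ge3$, consider the convex problem of recovering $p\in\Sigma_N$ from data $(u,w)\in\mathbb R^{2N}$ satisfying
$$
p\le u\le Rp,\qquad w\le p,\qquad\sum_nw_n=1-\delta .
$$
The entrywise maximum $m=\max\{u/R,w\}$ satisfies $0\le m\le p\le Rm$ and $1-\delta\le\sum_nm_n\le1$. The prediction $q=m/\sum_nm_n$ therefore fulfills the hypothesis of (12), and $E^{\rm opt}\le\varepsilon$.

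Let $\Delta$ be admissible and affine. Average $\Pi^{-1}\Delta(\Pi u,\Pi w)$ over all permutation matrices $\Pi$. The result is admissible and has the form $\alpha u+\beta w+c(u,w)\mathbf 1$, with scalars $\alpha,\beta$ and a scalar function $c$. For $\lambda\in\{1,R\}$, the data $(\lambda e_1,e_1-\delta e_2)$ are consistent with $p=e_1$. The averaged map sends them to a probability vector
$$
(\alpha\lambda+\beta)e_1-\beta\delta e_2+c_\lambda\mathbf 1 .
$$
It follows that $0\le c_\lambda\le1/(N-2)$, that $\beta\delta\le c_1$, and that $\alpha R+\beta\le1$. For $\lambda=1$, the first entry is thus
$$
\alpha+\beta+c_1\le\frac1R+\beta\Big(1-\frac1R\Big)+c_1\le\frac1R+\frac2{\delta(N-2)}=:\theta_N .
$$
Some term of the average obeys the same bound. So there are data, consistent with some $p=e_i$, for which $\Delta$ returns a vector $q$ with $q_i\le\theta_N$. Merging the other coordinates gives $D(e_i\|q)\ge\varphi(1/\theta_N)$ once $\theta_N\le1$. Letting $N\to\infty$ and then $R\uparrow R_\varepsilon$ finishes the proof, by left-continuity. ∎

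*Proof of Theorem 3.* By Theorem 10, the equality $E^{\rm aff}=E^{\rm opt}$ holds for all problems if and only if $\varphi(R_\varepsilon)\le\varepsilon$ for all $\varepsilon$. If so, the choice $\varepsilon=D(p\|q)$ gives $\varphi(e^{D_\infty(p\|q)})\le D(p\|q)$, and (11) gives the reverse inequality. Conversely, if $D$ is a function of $D_\infty$, then necessarily $D=\varphi(e^{D_\infty})$. Left-continuity then yields $\varphi(R_\varepsilon)\le\varepsilon$. ∎

For the Kullback–Leibler divergence and for the total variation and Hellinger distances, $R_\varepsilon=\infty$ for every $\varepsilon>0$. This is seen from the pairs $[Rt;1-Rt]$ and $[t;1-t]$ as $t\to0$. For these divergences, a small positive bound on the optimal error gives no nontrivial guarantee for admissible affine maps.

## 5 Construction of the Recovery Maps

### 5.1 A single convex program

Write $\gamma_1,\ldots,\gamma_N$ and $\lambda_1,\ldots,\lambda_J$ for the coordinates of $\Gamma$ and $\Lambda$, and assume that $\Gamma(\mathcal K)\subseteq\mathcal P$.

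**Corollary 11.** *The convex program*
$$
\underset{c\in\mathbb R^{N\times J},\ d\in\mathbb R^N,\ t\in\mathbb R}{\rm minimize}\ t\quad\text{s.to}\quad Ac=0,\quad Ad=tb,\quad h_{\mathcal K}\Big(\gamma_n-\sum_{j=1}^Jc_{n,j}\lambda_j\Big)\le d_n,\ \ n\in[1:N],
$$
*has a solution $(\widehat c,\widehat d,\widehat t\,)$. The map $\Delta^{\rm aff}(y)=(\widehat cy+\widehat d\,)/\widehat t$ is a best admissible affine map, and*
$$
\ln\Big(1+\frac{2(\widehat t-1)}{L+1}\Big)\ \le\ \inf_{\Delta\ {\rm admissible}}{\rm gwce}(\Delta)\ \le\ {\rm gwce}(\Delta^{\rm aff})=\ln\widehat t .
$$

*Proof.* For a feasible triple and $f\in\mathcal K$, the vector $a=c\Lambda f+d$ satisfies $a\ge\Gamma f$ and $Aa=tb$. If $t<1$, then $a-t\Gamma f$ would be a nonzero nonnegative vector of $\ker(A)$. So $t\ge1$, and $y\mapsto(cy+d)/t$ is admissible with error at most $\ln t$.

Conversely, take an admissible affine map with error at most $\ln t$. Precomposing it with an affine projection onto the affine hull of $\Lambda(\mathcal K)$ and multiplying by $t$ gives a feasible triple. The statement now follows from Propositions 4 and 5 and Theorem 7. ∎

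The model enters only through its support function, which is also what the programs of [8] are built on. When $L=1$, the program computes the exact minimal error over all admissible maps.

### 5.2 Spaces of continuous functions

Let $\mathcal X$ be a compact metric space, let $x^{(0)},\ldots,x^{(M)}\in\mathcal X$ be distinct, and let $V\subseteq C(\mathcal X)$ be a finite-dimensional space containing the constants. For $N\ge2$, consider the continuous functions $\mathbf f:\mathcal X\to\Sigma_N$ with ${\rm dist}_{C(\mathcal X)}(f_n,V)\le\varepsilon$ for all $n$. As in the scalar theory of [7], let $c\in\mathbb R^M$ minimize $\|c\|_1$ subject to
$$
\sum_{m=1}^Mc_mv(x^{(m)})=v(x^{(0)})\qquad\text{for all }v\in V,
$$
a constraint assumed to be feasible. Put $\mu=1+\|c\|_1$.

**Corollary 12.** *The map*
$$
\Delta^{\rm aff}(y)=\frac{\sum_{m=1}^Mc_my_m+\mu\varepsilon\mathbf 1}{1+N\mu\varepsilon}
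$$
*is admissible and has error at most $\ln(1+N\mu\varepsilon)$. It is optimal whenever $N\varepsilon$ is below a positive threshold depending only on $V$ and the points.*

*Proof.* Each component satisfies $f_n(x^{(0)})\le\sum_mc_mf_n(x^{(m)})+\mu\varepsilon$, and $\sum_mc_m=1$. This proves the first assertion.

By linear programming duality, some $v\in V$ satisfies $v(x^{(0)})=\|c\|_1$ and $|v(x^{(m)})|\le1$ for $m\in[1:M]$. Adding to $v$ a continuous function of norm at most one, one obtains a function $g$ that vanishes at the sample points, with $g(x^{(0)})=\mu$ and ${\rm dist}(g,V)\le1$.

Suppose that $N\varepsilon\|g\|_\infty\le1$. The functions $\mathbf 1/N+\varepsilon g\,(e_n-e_{n'})$, $n\ne n'$, then belong to the model set and share the same data. A prediction $q$ with error at most $\ln t$ for these data satisfies $tq_n\ge1/N+\mu\varepsilon$ for all $n$. Summing over $n$ gives $t\ge1+N\mu\varepsilon$. ∎

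The optimal map thus mixes the componentwise predictor with the uniform distribution, with a weight prescribed by the model.

## 6 Closing Thoughts

**Full recovery.** Applying Theorem 1 at each $x\in\mathcal X$ gives an affine reconstruction of the whole function, with all its values in $\mathcal P$. It is optimal up to the factor $(L+1)/2$ for the error $\sup_xD_\infty(\mathbf f(x)\|\widehat{\mathbf f}(x))$. The argument does not show that the reconstruction can be made continuous in $x$.

**Observation errors.** Deterministic errors are covered whenever the pairs formed by a function and its error vector range over a convex set. This includes the situation raised in [8], where the inaccurate observations must themselves be concentrations. The factor is still $(L+1)/2$. Random errors are not treated here.

**Other cones.** Inequality (4) applies to every convex body, for instance to the set of density matrices. Theorem 9 shows that affine maps are not always optimal for its gauge once the matrices have size at least two. It would be interesting to find the sharp analogue of $(L+1)/2$ for positive semidefinite matrices of a given size subject to $L$ linear relations.
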